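# Lazy Layers Provably Cannot Replace a Trained Layer in Neural Network Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three-layer discriminators whose first layer is lazy: the second-layer neurons are trained, but they act on bounded-norm functions from the RKHS of a rotation-invariant kernel. We give an explicit pair of distributions on a sphere in $\mathbb R^d$ whose means differ by $d^{-O(1)}$ under a three-layer ReLU network of unit path-norm, and by $d^{-\Omega(d)}$ under every discriminator with a lazy first layer. The kernel may come from a frozen network of any depth. The same construction has exponentially small correlation with real polynomial threshold functions of any prescribed polynomial degree. The main tool is a non-stationary phase estimate for polynomials of high degree in many variables.

## 1 Introduction

The discriminator of a Wasserstein GAN (Arjovsky et al., 2017) searches for a network whose mean differs between real and generated data. Domingo-Enrich (2021) showed that two resources help exponentially in this search. Three layers beat two, and two-layer networks beat their lazy counterpart, the unit ball of a reproducing kernel Hilbert space (RKHS). He also observed that it suffices to consider three-layer discriminators made of a single neuron applied to a two-layer network. Taken together, these facts suggest a question: *does the inner network need to learn its features, or would a lazy one do as well?*

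Neither separation answers this. A trained neuron on top of a lazy layer has access to all linear functions, so it already matches two-layer networks. It also has access to quadratic forms, and the hard functions of Eldan and Shamir (2016), Daniely (2017) and Bortolotto et al. (2026) are univariate functions of a quadratic form.

Freezing the first layer is a standard way to make three-layer networks tractable. Chen et al. (2020) and Chen, Vanden-Eijnden and Bruna (2026) analyze such models, and Nichani et al. (2023) prove that they learn functions that small two-layer networks cannot approximate. Lower bounds for fixed features, such as that of Yehudai and Shamir (2019), assume a linear read-out. Width-based depth hierarchies (Safran, 2026) do not cover an infinitely wide frozen layer. We know of no published superpolynomial separation between a lazy and a trained first layer when the next layer is trained. Section 3 gives an exponential one.

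**Theorem 1 (Informal).** *For large $d$ there are probability measures $\mu_d,\nu_d$ on the sphere of radius $\sqrt d$ with the following properties. Some three-layer network of polynomial width and unit path-norm has $\mathbb E_{\mu_d}F-\mathbb E_{\nu_d}F\ge d^{-O(1)}$. Every unit-norm three-layer network with a lazy first layer has a gap of at most $d^{-\Omega(d)}$, whichever normalized rotation-invariant kernel is used.*

Lazy functions are exponentially close to polynomials, but the degree is a power of $d$. We therefore need exponentially small correlation with nonlinear functions of high-degree polynomials. Counting sign changes along lines gives only polynomially small bounds. Iterated Cauchy–Schwarz (Babai et al., 1992) gives nothing beyond logarithmic degree. Chattopadhyay et al. (2026) recently obtained exponential bounds past that degree for polynomials over $\mathbb F_2$, but their theorem does not concern real polynomials. Section 4 proves the following for real inputs.

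**Theorem 2 (Informal).** *For every $D=d^{O(1)}$ there are $\mu_d,\nu_d$, with average equal to the standard Gaussian, on which a three-layer network of unit path-norm has gap $d^{-O(1)}$, while the sign of any real polynomial of degree at most $D$ has gap $d^{-\Omega(d)}$.*

## 2 Framework

**Notation.** We write $\sigma(t)=\max\{t,0\}$, and $|\cdot|$ for the Euclidean or Hermitian norm. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. The uniform probability measure on $\mathbb S=\{|x|=\sqrt d\}$ is $\upsilon$. Implied constants are universal, and "large" means larger than a universal constant.

**Polynomials.** Let $[p]$ be the sum of the absolute values of the coefficients of $p$. If $\deg p\le D$, then
$$[p]\le (D+1)^d\,2^D\,\|p\|_{L^2(\gamma)}.\tag{1}$$
Indeed, the Hermite expansion of $p$ has at most $(D+1)^d$ terms. The recurrence $\sqrt{k+1}\,H_{k+1}=xH_k-\sqrt k\,H_{k-1}$ for the orthonormal Hermite polynomials gives $[H_k]\le2^k$.

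**Three-layer networks.** As in Domingo-Enrich (2021), $\mathcal F_{3L}$ consists of the networks
$$\sum_i w_i\,\sigma\Big(\sum_j W_{ij}\,\sigma(\langle\theta_j,x\rangle-b_j)+W_{i0}\Big)+w_0$$
whose path-norm $\sum_i|w_i|\big(\sum_j|W_{ij}|\,|(\theta_j,b_j)|+|W_{i0}|\big)+|w_0|$ is at most $1$.

**Lazy first layers.** A kernel $K$ on $\mathbb S$ is *admissible* if it is continuous, positive semidefinite, rotation-invariant, and $K(x,x)\le1$. With $\|\cdot\|_K$ its RKHS norm, define
$$\mathcal F_K=\Big\{\sum_i w_i\,\sigma(h_i-b_i)+w_0\ :\ \|h_i\|_K\le1,\ \sum_{i\ge1}|w_i|\le1\Big\}.$$
The width and the biases are unrestricted. Note that $\|h\|_K\le1$ implies $|h|\le1$.

The kernel of Domingo-Enrich (2021) is admissible. It is
$$\int\sigma(\langle\vartheta,x\rangle-b)\,\sigma(\langle\vartheta,y\rangle-b)\,d\tau(\vartheta,b),\qquad \tau=\mathrm{Unif}(\mathbb S^{d-1})\otimes\mathcal N(0,1).$$
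After normalization, so are the random-feature and neural tangent kernels of fully connected ReLU networks of any depth with isotropic Gaussian weights.

**Integral probability metrics.** Let $d_{\mathcal F}(\mu,\nu)=\sup_{F\in\mathcal F}|\mathbb E_\mu F-\mathbb E_\nu F|$. By linearity,
$$d_{\mathcal F_K}(\mu,\nu)=\sup_{\|h\|_K\le1,\ b\in\mathbb R}\Big|\int\sigma(h-b)\,d(\mu-\nu)\Big|.\tag{2}$$
For the kernel displayed above, the symmetry of $\tau$ gives $\langle\theta,x\rangle=2d\int\sigma(\langle\vartheta,x\rangle-b)\langle\vartheta,\theta\rangle\,d\tau$. Unit linear forms thus have RKHS norm at most $2\sqrt d$, and the two-layer metric is at most $2\sqrt d\,d_{\mathcal F_K}$.

## 3 Separation between trained and lazy first layers

**The pair $(\mu_d,\nu_d)$.** For an integer $n$, put $\ell=n^{12}$ and
$$\Psi_\Lambda(x)=\exp\Big(i\Lambda\sum_{j=1}^d\sin(\ell x_j)\Big),\qquad F_*(x)=\operatorname{Im}\Psi_d(x)=\sin\Big(d\sum_{j=1}^d\sin(\ell x_j)\Big).$$
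The pair of this section is
$$\mu_d=(1+F_*)\,\upsilon,\qquad \nu_d=(1-F_*)\,\upsilon,\qquad\text{with } n=d^2 .$$
Both are probability measures because $F_*$ is odd. The construction joins the two devices of Domingo-Enrich (2021): a frequency too high for the kernel, and a product over coordinates that makes all Fourier coefficients small. Product targets also appear in Venturi et al. (2022).

### 3.1 Upper bound for discriminators with a lazy first layer

**Non-stationary phase in high dimension.** The first step is to show that a Gaussian oscillatory integral is negligible if the gradient of its phase is large throughout a *complex* ball.

**Proposition 1.** *Let $n$ be large and $d\le n$. Let $q$ be a real polynomial in $d$ variables with $\deg q\le n$ and $[q]\le e^{n^2}$. If $|\nabla q(z)|\ge2n^2$ for all $z\in\mathbb C^d$ with $|z|\le n^2$, then $|\mathbb E_\gamma e^{iq}|\le e^{-n^2}$.*

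A gradient flow moves $\mathbb R^d$ to a contour on which the integrand is tiny. However, the Hessian of $q$ may be exponentially large, so the direct bound on the volume of that contour is doubly exponential. The proof in Appendix A uses only the existence of the contour, through a monotonicity formula.

**The spectrum of a polynomial phase.** By Proposition 1, the local frequencies of $e^{ip}$ lie near the complex graph of $\nabla p$. Appendix B bounds the volume of this graph and deduces the next estimate.

**Proposition 2.** *Let $n$ be large, $d\le n$ and $\ell=n^{12}$. Every real polynomial $p$ with $\deg p\le n$ and $[p]\le e^n$ satisfies*
$$\sum_{k\in\{-n,\dots,n\}^d}\big|\mathbb E_\gamma\, e^{ip(x)-i\ell\langle k,x\rangle}\big|\le21 .$$

The sum has exponentially many terms, and a linear phase already makes one of them equal to $1$. On this lattice of frequencies, degree $n$ gains only a constant factor over degree one.

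**Lemma 1.** *Let $d$ be large, $n\ge d^2$ and $d\le\Lambda\le2d$. For $p$ as in Proposition 2, $|\mathbb E_\gamma[\Psi_\Lambda e^{ip}]|\le d^{-d/3}$.*

*Proof.* We have $e^{i\Lambda\sin t}=\sum_kJ_k(\Lambda)e^{ikt}$. The Bessel functions satisfy $|J_k(\Lambda)|\le(\Lambda/2)^{|k|}/|k|!$, and also $|J_k(\Lambda)|\le0.79\,\Lambda^{-1/3}$ (Landau, 2000). By the first bound, truncating to $|k|\le n$ changes each factor of $\Psi_\Lambda$ by at most $e^{-n}$, and the product by at most $2de^{-n}$. By the second bound and Proposition 2, the expectation has modulus at most $21\cdot0.79^d\,d^{-d/3}+2de^{-n}\le d^{-d/3}$. ∎

**From the RKHS to polynomials.** The next lemma is the usual truncation in spherical harmonics, as in Daniely (2017). It is proved in Appendix C.

**Lemma 2.** *Let $d$ be large, $D=\lceil d^{3/2}\rceil$, $K$ admissible and $\|h\|_K\le1$. There is a real polynomial $p$ with $\deg p\le D$ and $[p]\le e^{d^2/4}$ such that*
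$$\|h-p(\varrho\,\cdot)\|_{L^2(\upsilon)}\le d^{-(d-2)/4}+2D|\varrho-1|\qquad\text{whenever }|\varrho-1|\le1/D.$$

**Concluding the upper bound.** We treat an arbitrary Lipschitz function of several lazy features.

**Theorem 3.** *Let $d$ be large, $n=d^2$, $d\le\Lambda\le2d$ and $K$ admissible. If $\|h_1\|_K,\dots,\|h_m\|_K\le1$ and $G:\mathbb R^m\to[-1,1]$ is $1$-Lipschitz, then*
$$\big|\mathbb E_\upsilon[\Psi_\Lambda\,G(h_1,\dots,h_m)]\big|\le d^{\,27-d/(6m+12)}.$$

*Proof.* Set $\eta=d^{-d/(6m+12)}$, so that $\eta^{2m+4}=d^{-d/3}$ and $\eta\ge d^{-d/18}$. We may assume $\eta<d^{-27}$, and hence $m\le d$.

Let $p_1,\dots,p_m$ be given by Lemma 2. Put $p_{m+1}(x)=(|x|^2/d-1)/\eta$ and $P=(p_1,\dots,p_{m+1})$. Each $p_i$ has degree at most $n$ and $[p_i]\le e^{n/4}$. Define
$$\bar G(u)=G(u)\,\sigma\big(1-\operatorname{dist}(u,[-1,1]^m)\big),\qquad \tilde G(u,s)=\bar G(u)\,\sigma(1-|s|).$$
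These functions are $2$- and $3$-Lipschitz respectively, and $\|\tilde G\|_{L^1}\le4^m$.

We first pass from the sphere to a thin Gaussian shell. Write $X\sim\gamma$ as $\varrho\,\Xi$, with $\Xi\sim\upsilon$ independent of $\varrho$. The density of $\varrho^2$ exceeds $1$ on $[1-1/d,1+1/d]$. Hence $w:=\mathbb E\,\sigma(1-|p_{m+1}(X)|)\ge\eta$. Where this weight is nonzero we have $|\varrho-1|\le\eta$, and so $|\Psi_\Lambda(\varrho\Xi)-\Psi_\Lambda(\Xi)|\le2d^2\ell\eta$. Conditioning on $\varrho$ and applying Lemma 2 gives
$$\big|\mathbb E_\upsilon[\Psi_\Lambda G(h)]-w^{-1}\mathbb E_\gamma[\Psi_\Lambda\tilde G(P)]\big|\le2d^2\ell\eta+2\sqrt m\,(2D+1)\eta\le3d^{26}\eta.\tag{3}$$

Next convolve $\tilde G$ with $\mathcal N(0,4\eta^4I)$, which changes it by at most $6\eta^2\sqrt{m+1}$. By Fourier inversion, the result is $\int e^{i\langle\omega,\cdot\rangle}c(\omega)\,d\omega$ with
$$|c(\omega)|\le(2\pi)^{-m-1}4^me^{-2\eta^4|\omega|^2}.$$
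This is at most $\eta^{-2m-2}$ times the density of $\mathcal N(0,(4\eta^4)^{-1}I)$. Under that law, Markov's inequality gives $\sum_i|\omega_i|\le e^{n/2}$ except with probability at most $d^{-d/3}$. For such $\omega$, Lemma 1 applies to $\langle\omega,P\rangle$. Therefore
$$|\mathbb E_\gamma[\Psi_\Lambda\tilde G(P)]|\le6\eta^2\sqrt{m+1}+2\eta^{-2m-2}d^{-d/3}=(6\sqrt{m+1}+2)\,\eta^2 .$$
Divide by $w\ge\eta$ and use (3). ∎

### 3.2 Lower bound for three-layer discriminators

**Construction of the discriminator.** A trained first layer can place all its neurons on the coordinate axes and interpolate $\sin(\ell x_j)$. The second layer then interpolates the outer sine. Appendix C gives the details.

**Lemma 3.** *There is a three-layer ReLU network $F$ with widths $O(d^3\ell)$ and $O(d^2)$ and path-norm $O(d^6\ell^2)$, such that $|F|\le1$ on $\mathbb R^d$ and $|F-F_*|\le1/6$ on $[-d,d]^d$.*

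We can now state Theorem 1 precisely.

**Theorem 4.** *For large $d$,*
$$d_{\mathcal F_{3L}}(\mu_d,\nu_d)=\Omega(d^{-54}),\qquad\sup_{K\text{ admissible}}d_{\mathcal F_K}(\mu_d,\nu_d)\le2\,d^{\,27-d/18}.$$

*Proof.* For the upper bound, use (2) and take imaginary parts in Theorem 3, with $m=1$, $\Lambda=d$ and $G(u)=\sigma(\bar u-b)-\sigma(-b)$. Here $\bar u$ is $u$ clipped to $[-1,1]$.

For the lower bound, Theorem 3 with $G\equiv1$ gives $2\,\mathbb E_\upsilon F_*^2=1-\operatorname{Re}\mathbb E_\upsilon\Psi_{2d}=1-o(1)$. The network of Lemma 3 then has gap $2\,\mathbb E_\upsilon[FF_*]\ge2/3-o(1)$. Divide by its path-norm, with $\ell=d^{24}$. ∎

## 4 Separation between three-layer and polynomial threshold discriminators

**The pair $(\mu_d,\nu_d)$.** Given a degree $D\ge1$, take $n=Dd^2$ in the definition of $F_*$, and let $\mu_d=(1+F_*)\gamma$ and $\nu_d=(1-F_*)\gamma$. Let $\mathcal T_D=\{\operatorname{sign}p:\deg p\le D\}$, with no restriction on the real coefficients of $p$. The precise form of Theorem 2 is the following.

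**Theorem 5.** *For large $d$ and all $D\ge1$,*
$$d_{\mathcal F_{3L}}(\mu_d,\nu_d)=\Omega(D^{-24}d^{-54}),\qquad d_{\mathcal T_D}(\mu_d,\nu_d)=O(D\,d^{\,2-d/3}).$$

*Proof.* Lemma 1 with $p=0$ gives $2\,\mathbb E_\gamma F_*^2=1-o(1)$, and $\gamma([-d,d]^d)=1-o(1)$. The lower bound follows from Lemma 3 as before.

For the upper bound, normalize $\|p\|_{L^2(\gamma)}=1$. By (1), $[p]\le T:=e^{n/2}$. Put
$$s_T(u)=\frac2\pi\int_{1/T}^T\frac{\sin(\omega u)}{\omega}\,d\omega .$$
Lemma 1 applied to $\pm\omega p$ gives $|\mathbb E_\gamma[F_*\,s_T(p)]|\le n\,d^{-d/3}$. The usual bounds on the sine integral give
$$|s_T(u)-\operatorname{sign}u|=O\big(\min\{1,\ |u|/T+1/(T|u|)\}\big).$$
The inequality of Carbery and Wright (2001) states that $\gamma(|p|\le\epsilon)=O(D\epsilon^{1/D})$. Taking $\epsilon=T^{-1/2}$ yields $\mathbb E_\gamma|s_T(p)-\operatorname{sign}p|=O(De^{-d^2/4})$, which completes the proof. ∎

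## 5 Discussion

**Does the separation hold for approximation?** Yes. In the setting of Section 3, suppose that $g\in B\cdot\mathcal F_K$ and $\|g-F_*\|_{L^1(\upsilon)}\le1/4$. Then $\mathbb E_\upsilon[gF_*]\ge1/4-o(1)$, and Theorem 4 forces $B\ge d^{\,d/18-28}$, whatever the width.

**Can more trained layers on top compensate?** Only if they receive of order $d$ features. In Theorem 3, after rescaling, $G$ may be a network of any depth and width with polynomially bounded values and Lipschitz constant. Its gap is superpolynomially small whenever $m=o(d)$. This range is optimal in order. For the ReLU kernel, $m=d$ linear features reproduce the input, and $G$ can then compute $F$.

**What is left open?** We have not optimized the exponents. Like those of Domingo-Enrich (2021), the results concern which discriminators exist, and they model a lazy layer by its infinite-width RKHS. They do not address training dynamics or the sampling error of a finite random layer. Theorem 5 uses a frequency much larger than the degree, and gives no lower bound on the Boolean cube.

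## A Proof of Proposition 1

We use the deformed differential of Witten (1982). The second differential and the grading in Lemma 5 come from the theory of Landau–Ginzburg models (Cecotti and Vafa, 1991; Cecotti et al., 1992). We derive the identities that we need.

### A.1 Weighted harmonic forms

Identify $\mathbb C^d$ with $\mathbb R^{2d}$ through $z=x+iv$. Let $\Omega_c$ be the space of smooth, compactly supported real differential forms, with the $L^2$ norm $\|\cdot\|$. Write $\mathrm d$ for the exterior derivative and $e(\xi)$ for exterior multiplication by a covector $\xi$. Let $e_1,\dots,e_{2d}$ be the multiplications by the coordinate covectors.

Let $f$ be the real part of a holomorphic polynomial, and set
$$Q_t=e^{-tf}\,\mathrm d\,e^{tf}=\sum_ae_a(\partial_a+t\,\partial_af),\qquad\mathcal D_t=Q_t+Q_t^*.$$
From $Q_t^2=0$, $e_ae_b^*+e_b^*e_a=\delta_{ab}$ and $\Delta f=0$, we get
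$$\mathcal D_t^2=-\Delta+t^2|\nabla f|^2+tA,\qquad A=2\sum_{a,b}(\partial_a\partial_bf)\,e_ae_b^*.\tag{4}$$
Write $|A|$ for the pointwise operator norm. Throughout this subsection we assume that $f$ is *tame*, meaning that $\epsilon|\nabla f|^2-|A|\to\infty$ at infinity for every $\epsilon>0$. For $t>0$, put $V_t=t^2|\nabla f|^2-t|A|$. Then
$$\|\mathcal D_tw\|^2\ge\|\nabla w\|^2+\int V_t|w|^2,\qquad w\in\Omega_c.\tag{5}$$

A symmetric first-order operator on Euclidean space with smooth coefficients and bounded principal symbol is essentially self-adjoint (Chernoff, 1973). Since $V_t$ is bounded below, (5) extends to the domain of the closure of $\mathcal D_t$. Since $V_t\to\infty$, Rellich's theorem shows that $\mathcal D_t$ has compact resolvent, and hence closed range.

Because $Q_t^2=0$, we have $\|\mathcal D_tw\|^2=\|Q_tw\|^2+\|Q_t^*w\|^2$. This gives the orthogonal decomposition
$$L^2=\ker\mathcal D_t\oplus\overline{Q_t\Omega_c}\oplus\overline{Q_t^*\Omega_c}.\tag{6}$$
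Every element of the middle summand is $Q_t\beta$ for some $\beta$ in the domain of $\mathcal D_t$. Elements of the kernel are smooth by ellipticity, and are annihilated by $Q_t$ and $Q_t^*$. Let $P_t$ be the projection onto the kernel.

**Lemma 4.** *If $u\in\ker\mathcal D_t$, then $e^{t|f|/2}u\in L^2$.*

*Proof.* This is Agmon's argument. For a compactly supported Lipschitz function $\chi$, we have $|\mathcal D_t(\chi u)|=|\nabla\chi||u|$. Take $\chi=\zeta\,e^{t\min(|f|,T)/2}$ with $\zeta$ a cutoff, so that
$$|\nabla\chi|^2\le\tfrac12t^2|\nabla f|^2\chi^2+2e^{tT}|\nabla\zeta|^2.$$
Apply (5) to $\chi u$, and let $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$. We obtain
$$\int\big(V_t-\tfrac12t^2|\nabla f|^2\big)\,e^{t\min(|f|,T)}|u|^2\le0.$$
The bracket is at least $1$ outside a compact set. Let $T\to\infty$. ∎

The next lemma says that multiplication by $f$ nearly preserves the kernel. Its constant does not depend on $f$.

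**Lemma 5.** *If $u\in\ker\mathcal D_t$, then $\|(1-P_t)(fu)\|\le\dfrac d{2t}\|u\|$.*

*Proof.* Define $I$ on covectors by $I\,\mathrm dx_j=\mathrm dv_j$ and $I\,\mathrm dv_j=-\mathrm dx_j$. Let $U$ be its extension to the exterior algebra as an automorphism, and $L$ its extension as a derivation. Both act pointwise on forms. The map $U$ is orthogonal. The map $L$ is antisymmetric and is a sum of $d$ operators of norm $1$, so its norm is at most $d$. Moreover,
$$Ue(\xi)U^{-1}=[L,e(\xi)]=e(I\xi).$$

Set $E=UQ_{-t}U^{-1}$, so that $E^2=0$. By the Cauchy–Riemann equations, the Hessian of $f$ anticommutes with $I$. Hence $UAU^{-1}=-A$, and (4) gives $EE^*+E^*E=\mathcal D_t^2$. For $\beta\in\Omega_c$, it follows that
$$\|(E-E^*)\beta\|^2=\|E\beta\|^2+\|E^*\beta\|^2=\|\mathcal D_t\beta\|^2.\tag{7}$$
Applying (7) to $\zeta u$, with cutoffs as in Lemma 4, shows that $Eu=E^*u=0$.

Since $I^2=-1$, we have $[L,E]=-Q_{-t}$. Therefore
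$$2t\,e(\mathrm df)=Q_t-Q_{-t}=Q_t+LE-EL.$$
Applying this identity and its adjoint to $u$ gives $2t\,e(\mathrm df)u=-ELu$ and $2t\,e(\mathrm df)^*u=-E^*Lu$. Also $\mathcal D_t(fu)=e(\mathrm df)u-e(\mathrm df)^*u$. So for $\beta\in\Omega_c$,
$$2t\,|\langle fu,\mathcal D_t\beta\rangle|=|\langle Lu,(E-E^*)\beta\rangle|\le d\,\|u\|\,\|\mathcal D_t\beta\|.$$
Finally, $fu\in L^2$ by Lemma 4, and $\mathcal D_t\Omega_c$ is dense in $(\ker\mathcal D_t)^\perp$. ∎

We now turn a purely topological hypothesis into a quantitative bound.

**Lemma 6.** *Let $\alpha_0$ be a smooth closed form with $e^{-tf}\alpha_0\in L^2$ for all $t>0$. Define*
$$N(t)=\inf\big\{\|e^{-tf}\alpha\|^2:\ \alpha\in\alpha_0+\mathrm d\Omega_c\big\}.$$
*Then $N(t)=\|P_t(e^{-tf}\alpha_0)\|^2$. If some form in $\alpha_0+\mathrm d\Omega_c$ is supported in $\{f\ge\kappa\}$, then*
$$N(1)\le4^{d^2}e^{-\kappa}N(1/2).$$

*Proof.* The forms $e^{-tf}\alpha$ range over $e^{-tf}\alpha_0+Q_t\Omega_c$ and are annihilated by $Q_t$. By (6), they all have the same projection $u=P_t(e^{-tf}\alpha_0)$, and $N(t)=\|u\|^2$.

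Fix $t$ with $N(t)>0$. Put $\bar f=\langle fu,u\rangle/N(t)$, $g=f-\bar f$ and $w=P_t(gu)$. Then $w\perp u$, so every competitor $\alpha$ satisfies $\langle e^{-tf}\alpha,u-sw\rangle=N(t)$. For small $s$, Cauchy–Schwarz gives
$$N(t)^2\le N(t+s)\,e^{2s\bar f}\,\|e^{sg}(u-sw)\|^2 .$$
Lemma 4, applied to $u$ and $w$, justifies the expansion
$$\|e^{sg}(u-sw)\|^2=N(t)+s^2\big(2\|gu\|^2-3\|w\|^2\big)+o(s^2).$$
By Lemma 5, the coefficient of $s^2$ is at most $2\|(1-P_t)(fu)\|^2\le d^2N(t)/(2t^2)$. Hence
$$\log N(t+s)\ge\log N(t)-2s\bar f-\frac{d^2s^2}{2t^2}+o(s^2).$$

Define $\Phi(t)=\log N(t)-2d^2\log t+2\kappa t$. Wherever $\Phi(t)$ is finite,
$$\Phi(t+s)+\Phi(t-s)-2\Phi(t)\ge d^2s^2/t^2+o(s^2).$$
So $\Phi$ has no finite local maximum in $(0,\infty)$.

The function $\Phi$ is upper semicontinuous, because $N$ is an infimum of continuous functions. The support hypothesis implies that $e^{2\kappa t}N(t)$ is bounded for $t\ge1$, so $\Phi(t)\to-\infty$ as $t\to\infty$. If $N(1)>0$, the maximum of $\Phi$ on $[1/2,\infty)$ is therefore attained, and it is attained at $1/2$. The inequality $\Phi(1)\le\Phi(1/2)$ is the claim. ∎

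### A.2 Application to the oscillatory integral

**Making the phase tame.** Let $R=n^2$ and
$$S(z)=\tfrac12\sum_jz_j^2-i\,q(z)-i\,e^{-2n^2}\sum_jz_j^{2n},\qquad f=\operatorname{Re}S.$$
The added term changes $\mathbb E_\gamma e^{iq}$ by at most $e^{-2n^2}n(2n)^n\le e^{-n^2}/2$. It therefore suffices to prove $|\int_{\mathbb R^d}e^{-S}dx|\le e^{-n^2}/2$.

On $\mathbb R^d$ we have $f=|x|^2/2$. Since $|\nabla f|=|\nabla S|$, the hypothesis gives
$$|\nabla f|\ge2R-R-1\ge R/2\qquad\text{for }|z|\le R.\tag{8}$$
The bounds on $\deg q$ and $[q]$ give, on all of $\mathbb C^d$,
$$|\nabla f|+|A|\le e^{2n^2}(1+|z|)^{2n},\qquad|\nabla f|\ge e^{-3n^2}|z|^{2n-1}-e^{2n^2}(1+|z|)^{n-1}.\tag{9}$$
For $|z|\ge e^{6n}$, these imply $|\nabla f|\ge\frac12e^{-3n^2}|z|^{2n-1}$ and $V_1\ge1+|z|^{2d+2}$. So $f$ is tame, and $1+|z|^{2d+2}\le V_1+e^{O(n^2)}$ everywhere.

The integral of $(1+|z|^{2d+2})^{-1}$ over $\mathbb C^d$ is $O(1)$. By Cauchy–Schwarz and (5), every $w$ in the domain of $\mathcal D_1$ satisfies
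$$\|w\|_{L^1}\le e^{O(n^2)}\big(\|w\|+\|\mathcal D_1w\|\big).\tag{10}$$

**A form representing $\mathbb R^d$.** Let $\delta(x)=e^{-3n^2}(1+|x|^2)^{-n}$. Choose a smooth probability density $\varphi\le n^n$ supported in the unit ball of $\mathbb R^d$. Let $\alpha_0$ be the pullback of $\varphi(\xi)\,\mathrm d\xi_1\wedge\dots\wedge\mathrm d\xi_d$ under $x+iv\mapsto v/\delta(x)$.

The form $\alpha_0$ is closed and supported in the tube $|v|\le\delta(x)$. In this tube $|\alpha_0|\le n^n(2/\delta)^d$, and (9) gives $|f-|x|^2/2|\le1$. Thus $e^{-tf}\alpha_0\in L^1\cap L^2$ for all $t>0$, and
$$N(1/2)\le e\,n^{2n}\int_{\mathbb R^d}(2/\delta(x))^{2d}\,e^{-|x|^2/2}\,dx\le e^{O(n^3)}.$$

The form $\omega=e^{-S}\,\mathrm dz_1\wedge\dots\wedge\mathrm dz_d$ is closed and has Gaussian decay in the tube. By Stokes' theorem, it has the same integral over all the contours $\{x+i\delta(x)\xi:x\in\mathbb R^d\}$ with $|\xi|\le1$. Averaging over $\xi$ with density $\varphi$ gives
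$$\int_{\mathbb C^d}\alpha_0\wedge\omega=\pm\int_{\mathbb R^d}e^{-S}dx.\tag{11}$$

**Pushing the form uphill.** Let $0\le\chi\le1$ be smooth, supported in $|z|<R$, and equal to $1$ on $|z|\le3R/4$. Transport $\alpha_0$ for time $R/4$ along the vector field $\chi\nabla f/|\nabla f|$. By Cartan's formula, the result lies in $\alpha_0+\mathrm d\Omega_c$.

The function $f$ does not decrease along this flow. Consider a point of the tube.

- If $|z|\le R/2$, it starts with $f\ge-1$, stays where $\chi=1$, and gains at least $R^2/8$ by (8).
- If $|z|>R/2$, it already has $f\ge R^2/8-2$.

So Lemma 6 applies with $\kappa=n^4/8-2$. The form $u=P_1(e^{-f}\alpha_0)$ therefore satisfies $\|u\|^2\le e^{O(n^3)-n^4/8}$.

**Conclusion.** By (6), $e^{-f}\alpha_0=u+Q_1\beta$ for a $(d-1)$-form $\beta$ in the domain of $\mathcal D_1$. By (10), $u$ and $\beta$ are integrable, and hence so is $Q_1\beta$. The form $e^f\omega$ has constant modulus, and
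$$Q_1\beta\wedge e^f\omega=\mathrm d(\beta\wedge e^f\omega).$$
This is an integrable derivative of an integrable form, so its integral vanishes. By (10) and (11),
$$\Big|\int_{\mathbb R^d}e^{-S}dx\Big|=\Big|\int u\wedge e^f\omega\Big|\le2^d\|u\|_{L^1}\le e^{O(n^3)-n^4/16}\le\tfrac12e^{-n^2}.\qquad∎$$

## B Proof of Proposition 2

**Localization.** We use Gaussian windows, as in analytic microlocal analysis (Hitrik and Sjöstrand, 2015). Let $r=n^{-8}$ and write $X\sim\gamma$ as $Y+rZ$, where $Y\sim\mathcal N(0,(1-r^2)I)$ and $Z\sim\gamma$ are independent. Given $Y=y$ and $k$, the phase is, up to a constant,
$$q(z)=p(y+rz)-\ell r\langle k,z\rangle.$$
If $\max_j|y_j|\le n^2$, then $[q]\le e^n(n^2+1)^n+n^6\le e^{n^2}$. The remaining $y$ have probability at most $2ne^{-n^4/2}$.

Call $(y,k)$ *resonant* if some $w\in\mathbb C^d$ satisfies
$$|w-y|\le n^{-6}\qquad\text{and}\qquad|\nabla p(w)-\ell k|\le2n^{10}.$$
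For a non-resonant pair, $q$ satisfies the gradient hypothesis of Proposition 1. Since $(2n+1)^ne^{-n^2}=o(1)$, the sum in Proposition 2 is at most $M+o(1)$, where
$$M=\mathbb E\,\#\big\{k\in\{-n,\dots,n\}^d:(Y,k)\text{ is resonant}\big\}.$$

**Each resonance accounts for volume.** Let $a=n^{-5}$, $b=2n^{11}$ and $\Pi(\zeta)=\nabla p(a\zeta)/b$. Let $\mathcal V\subset\mathbb C^{2d}$ be the graph of $\Pi$.

Lelong's inequality states that a closed $d$-dimensional complex submanifold has volume at least $\pi^ds^{2d}/d!$ in any ball of radius $s$ centered on it (Chirka, 1989, §15). Integrating over $s$ gives, for $c'\in\mathcal V$ and $\lambda>0$,
$$\int_{\mathcal V}e^{-\lambda|\xi-c'|^2}\,d\mathrm{vol}(\xi)\ge(\pi/\lambda)^d.$$

If $(y,k)$ is resonant, then $c=(y/a,\ell k/b)=(y/a,nk/2)$ lies within $\sqrt2/n$ of some $c'\in\mathcal V$. Hence
$$|\xi-c|^2\le(1+1/n)|\xi-c'|^2+(1+n)|c-c'|^2\le(1+1/n)|\xi-c'|^2+1.$$
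As $d\le n$, it follows that
$$\int_{\mathcal V}e^{-|\xi-c|^2}\,d\mathrm{vol}(\xi)\ge e^{-2}\pi^d.\tag{12}$$

**The total volume is small.** Define two functions on $\mathbb C$:
$$\phi(s)=\mathbb E\,e^{-|s-Y_1/a|^2},\qquad\psi(s)=\sum_{k=-n}^ne^{-|s-nk/2|^2}.$$
They satisfy
$$\int\phi=\pi,\qquad\sup\phi\le a,\qquad\int\psi=(2n+1)\pi,\qquad\sup\psi\le1+1/n.$$
By the Cauchy–Binet formula, the volume element of $\mathcal V$ is
$$\det(I+\Pi'^*\Pi')=\sum_{|\mathcal I|=|\mathcal J|}|\det\Pi'_{\mathcal I,\mathcal J}|^2,$$
where the sum runs over all square minors of the complex Jacobian, including the empty one. Sum (12) over the resonant $k$, extend the sum to all $k$, and average over $Y$. This gives
$$M\le e^2\pi^{-d}\sum_{|\mathcal I|=|\mathcal J|}\int_{\mathbb C^d}\prod_{i=1}^d\phi(\zeta_i)\,\psi(\Pi_i(\zeta))\;|\det\Pi'_{\mathcal I,\mathcal J}|^2\,d\zeta.$$

Consider a term with $|\mathcal I|=|\mathcal J|=j$. Bound $\phi(\zeta_i)$ by $a$ for $i\in\mathcal J$, and $\psi(\Pi_i)$ by $1+1/n$ for $i\notin\mathcal I$. Fix the coordinates outside $\mathcal J$. The map $\zeta_{\mathcal J}\mapsto\Pi_{\mathcal I}(\zeta)$ has real Jacobian $|\det\Pi'_{\mathcal I,\mathcal J}|^2$. By Bézout's theorem, each value has at most $n^j$ preimages at which this Jacobian is nonzero.

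By the area formula, the term is at most
$$e\,a^j\cdot\pi^{d-j}\cdot n^j\big((2n+1)\pi\big)^j\le e\,\pi^d(3n^2a)^j.$$
There are at most $n^{2j}$ such terms. Therefore $M\le e^3\sum_{j\ge0}(3/n)^j=e^3+o(1)$, and $e^3<21$. ∎

## C Remaining proofs of Section 3

**Proof of Lemma 2.** Write $h=\sum_kh_k$, where $h_k$ is a spherical harmonic of degree $k$, extended to $\mathbb R^d$ as a homogeneous polynomial. Let $N_k$ be the dimension of the space of such harmonics.

By rotation invariance and Mercer's theorem, there are $\lambda_k\ge0$ with
$$\sum_k\lambda_kN_k=K(x,x)\le1,\qquad\|h\|_K^2=\sum_k\|h_k\|^2_{L^2(\upsilon)}/\lambda_k.$$
For $k>D$ we have $N_k\ge\binom{k+d-2}{d-2}\ge(k/d)^{d-2}\ge d^{(d-2)/2}$. Thus $p=\sum_{k\le D}h_k$ satisfies
$$\|h-p\|_{L^2(\upsilon)}^2\le\sup_{k>D}\lambda_k\le d^{-(d-2)/2}.$$
By orthogonality and $\|h\|_{L^2(\upsilon)}\le1$,
$$\|p-p(\varrho\,\cdot)\|_{L^2(\upsilon)}\le\max_{k\le D}|\varrho^k-1|\le2D|\varrho-1|.$$

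Finally, for $k\le D$ we have $\mathbb E_\gamma(|x|^2/d)^k=\prod_{i<k}(1+2i/d)\le(2D)^D$. So $\|p\|^2_{L^2(\gamma)}\le(2D)^D$, and (1) gives $[p]\le e^{O(d^{3/2}\log d)}\le e^{d^2/4}$. ∎

**Proof of Lemma 3.** Interpolate $\sin(\omega t)$ linearly on $[-d,d]$ with mesh $\delta$, and extend by constants. The error on $[-d,d]$ is at most $\omega^2\delta^2/8$. The interpolant is bounded by $1$ and has the form $c_0+\sum_ic_i\,\sigma(t-t_i)$, with $2d/\delta+1$ knots $t_i\in[-d,d]$, $|c_0|\le1$ and $\sum_{i\ge1}|c_i|\le2\omega+2d\omega^2$.

Let $f_1$ be this function for $(\omega,\delta)=(\ell,1/(d\ell))$, and $f_2$ for $(\omega,\delta)=(d,1/(2d))$. Set $F(x)=f_2\big(\sum_jf_1(x_j)\big)$. On $[-d,d]^d$,
$$|F-F_*|\le\frac1{32}+d\cdot d\cdot\frac1{8d^2}<\frac16.$$
The widths are $O(d^3\ell)$ and $O(d^2)$. The input to each second-layer neuron has path-norm $O(d^3\ell^2)$, and the absolute values of the output weights sum to $O(d^3)$. The path-norm of $F$ is therefore $O(d^6\ell^2)$. ∎
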